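# Cayley–Klein rigidity of interior proximal point methods for quasimonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the interior proximal point method for quasimonotone equilibrium problems in $\mathbb R^n$, $n\ge2$, with an arbitrary smooth distance whose Hessian $G(x)$ on the diagonal is positive definite. We call the distance locally reliable if, for every such problem and bounded parameters, the cluster points of sequences confined to small balls are solutions. We prove that this holds if and only if $G$ is conformal to a Cayley–Klein metric. Otherwise there is a solvable quasimonotone variational inequality on which the method stays away from all solutions, for an open set of starting points and all parameters above a prescribed positive bound. For a smooth Bregman distance, the condition says that the graph of the kernel lies on a quadric. On a pointed polyhedron it excludes every smooth Bregman distance of Legendre type and every smooth $\varphi$-divergence of order less than two. With the regularized $\varphi$-divergence of order two, in contrast, all cluster points of bounded sequences are solutions.

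**Keywords** Equilibrium problem · quasimonotonicity · interior proximal point method · $\varphi$-divergence · Bregman distance · Cayley–Klein metric.

## 1 Introduction

Let $C\subset\mathbb R^n$, $n\ge2$, be a closed convex set with nonempty interior $\Omega$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The associated equilibrium problem is

$$EP(f,C)\qquad\text{find }x^*\in C\text{ with }f(x^*,y)\ge0\quad\forall y\in C,\tag{1}$$

and $S(f,C)$ stands for its solution set. Convex minimization and Nash games fit this format, and $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality of a map $F$; see [3].

A proximal point method obtains $x^{k+1}$ by solving (1) for the bifunction

$$f_k(x,y)=f(x,y)+\lambda_k\langle\nabla_1D(x,x^k),y-x\rangle,$$

where $D$ is a distance-like function. The Euclidean choice was studied in [9,15]. Choices that keep the iterates in $\Omega$ include Bregman distances [5,11], $\varphi$-divergences of order one [10], and the $\varphi$-divergences of order two introduced by Auslender, Teboulle and Ben-Tiba [2]. A common framework is given in [1].

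Oliveira, Santos, Silva and Brito [18], following [16], use the last of these on a polyhedron. They prove convergence for solvable problems that are pseudomonotone and undermonotone. Their reason for choosing this distance is that the iterates remain interior, but its competitors have the same virtue. This raises a basic question: *does the choice of the distance change which problems the method can solve?*

The usual analysis does not separate these distances. It starts from a Minty solution, that is, a point $z$ with $f(x,z)\le0$ for all $x\in C$, and shows that an induced distance to $z$ decreases. For pseudomonotone problems every solution is a Minty solution. The published analyses of interior proximal methods for quasimonotone problems that we know of, such as [4,12,13], make an assumption that provides one.

In this work we answer the question for the whole quasimonotone class. We call $D$ *reliable* if, for every quasimonotone problem and bounded parameters, all cluster points of bounded sequences of iterates are solutions. We call it *locally reliable* if this holds for sequences confined to a small neighbourhood of any given point of $\Omega$. Under the smoothness and nondegeneracy conditions of Definition 2, we prove the following.

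1. $D$ is locally reliable if and only if its diagonal Hessian $G$ satisfies
$$G(x)^{-1}=\rho(x)M(x),\qquad M(x)=P+xq^T+qx^T+\kappa xx^T,\tag{2}$$
for a positive function $\rho$, a symmetric matrix $P$, a vector $q$ and a number $\kappa$ (Theorem 3). Up to a scalar factor, only a finite-dimensional family of metrics remains.
2. If (2) fails, the method can be trapped away from the solution set. The same happens to its gradient and extragradient variants, which include mirror descent and mirror-prox (Theorem 2).
3. For distances with an induced distance, as in [1], condition (2) means that the induced distance comes from a kernel whose graph lies on a quadric (Theorem 4). On a compact set, the only reliable Bregman distance of Legendre type is, up to affine changes and scaling, that of $-\sqrt{1-\|x\|^2}$ on the ball (Theorem 5).
4. On a pointed polyhedron, no Bregman distance of Legendre type and no $\varphi$-divergence of order less than two is even locally reliable. The distance used in [18] is reliable (Theorem 6).

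The main contribution is the necessity of (2). The sufficiency arguments rest on a short descent in two indices, in the spirit of the double induction of Crandall and Liggett [6].

The closest rigidity results that we know concern properties of the distance itself. Only quadratic kernels have symmetric Bregman distances; see, e.g., [20, Lemma A.1]. Pauwels [19] showed that a continuous Legendre kernel on a compact set can satisfy Bregman's classical axioms only if the set is a polytope, whereas reliability requires an ellipsoid.

The differential equation that we extract from the algorithm is known in projective differential geometry [7,14]. Its final integration is Beltrami's theorem, and the passage to quadrics is a form of the Maschke–Pick–Berwald theorem [17]. We give direct proofs of both steps.

Section 2 fixes the assumptions and proves the geometric rigidity theorem. Section 3 states the algorithm and proves the results listed above.

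## 2 Preliminaries

**Definition 1** The bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is *quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le0$.

Our assumptions on $f$ are the following.

- **A1** $f(\cdot,y)$ is upper semicontinuous for each $y\in C$.
- **A2** $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.
- **A3** $f$ is quasimonotone.

**Definition 2** A function $D:\Omega\times\Omega\to\mathbb R$ is a *regular distance* if:

(i) $D(\cdot,y)$ is strictly convex and differentiable, and $R:=\nabla_1D$ is continuous;

(ii) there is a $C^2$ field $G$ of symmetric positive definite matrices on $\Omega$ such that each compact $K\subset\Omega$ admits a constant $L$ with
$$\|R(x,y)-G(y)(x-y)\|\le L\|x-y\|^2\qquad\forall x,y\in K.\tag{3}$$

We call $G$ the *metric* of $D$. Replacing $G(y)$ by $G(x)$ in (3) only changes $L$. Throughout the paper, $D$ is a regular distance. There are two main families of examples.

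*Bregman distances.* A *kernel* is a function $h\in C^4(\Omega)$ with positive definite Hessian. It is of *Legendre type* if $\|\nabla h(x)\|\to\infty$ whenever $x$ tends to a point of $\partial C$. The distance
$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$$
is regular, with $G=\nabla^2h$, and it satisfies
$$\langle R(x,y),z-x\rangle=D_h(z,y)-D_h(z,x)-D_h(x,y).\tag{4}$$

*$\varphi$-divergences.* Let $C=\{x:Ax\le b\}$, where $A$ has rank $n$ and nonzero rows $a_i$. Put $l_i(x)=b_i-\langle a_i,x\rangle$ and $\|x\|_A=\|Ax\|$. Let $\varphi\in C^3(0,\infty)$ be strictly convex, with $\varphi(1)=\varphi'(1)=0<\varphi''(1)$. The $\varphi$-divergence of order $p$ and its metric are
$$D_{\varphi,p}(x,y)=\sum_il_i(y)^p\varphi\Big(\frac{l_i(x)}{l_i(y)}\Big),\qquad G(x)=\varphi''(1)\sum_il_i(x)^{p-2}a_ia_i^T.\tag{5}$$
The *regularized $\varphi$-divergence of order two* of [2,18] is the case $p=2$ with
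$$\varphi(t)=\mu\psi(t)+\tfrac\nu2(t-1)^2,$$
where $\nu>\mu>0$, $\psi$ is convex, $1-1/t\le\psi'(t)\le t-1$, and $\psi'(0+)=-\infty$.

**Lemma 1** *For the regularized $\varphi$-divergence of order two, all $x,y\in\Omega$ and $z\in C$ satisfy*
$$\langle R(x,y),x-z\rangle\ge\tfrac{\nu+\mu}2\big(\|x-z\|_A^2-\|y-z\|_A^2\big)+\tfrac{\nu-\mu}2\|x-y\|_A^2.$$

*Proof* See [2] and [18, Lemma 2]. ∎

The next two lemmas concern the solvability of a single step.

**Lemma 2** *Let $C$ be compact, let $f$ satisfy A1 and A2, and fix $y\in\Omega$ and $\lambda>0$. Suppose that $\langle R(x,y),x-y\rangle\to\infty$ as $x\to\partial C$. Then some $x\in\Omega$ satisfies*
$$\bar f(x,z):=f(x,z)+\lambda\langle R(x,y),z-x\rangle\ge0\qquad\forall z\in C.$$

*Proof* For $0<t<1$, let $C_t=y+t(C-y)\subset\Omega$. On this compact convex set, $\bar f$ is upper semicontinuous in $x$, convex in $z$ and zero on the diagonal. Ky Fan's inequality [8] gives $x_t\in C_t$ with $\bar f(x_t,\cdot)\ge0$ on $C_t$.

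Taking $z=y$ yields $\lambda\langle R(x_t,y),x_t-y\rangle\le\max_Cf(\cdot,y)$. Hence all the $x_t$ lie in one compact subset of $\Omega$, and $x_t\in\operatorname{int}C_t$ for $t$ near $1$. Such an $x_t$ is a local, hence global, minimizer of $\bar f(x_t,\cdot)$ on $C$. ∎

**Lemma 3** *For each compact $K\subset\Omega$ there are $\eta_0,L_0>0$ with the following property. If $y\in K$ and $g:\Omega\to\mathbb R^n$ is continuous with $\sup\|g\|\le\eta\le\eta_0$, then $R(x,y)=g(x)$ has a solution $x\in\Omega$, and every solution satisfies*
$$\|x-y-G(y)^{-1}g(x)\|\le L_0\eta^2.$$

*Proof* Let $a=\max_K\|G^{-1}\|$, and take $L$ in (3) for a compact neighbourhood of $K$. For small $\eta$, the map
$$x\mapsto y+G(y)^{-1}\big(g(x)-R(x,y)+G(y)(x-y)\big)$$
sends the closed ball of centre $y$ and radius $2a\eta$ into itself. Its Brouwer fixed point solves the equation and satisfies the estimate with $L_0=4a^3L$.

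If $x$ is any solution, apply this argument to the constant map with value $g(x)$. The point obtained equals $x$, because $R(\cdot,y)$ is injective. ∎

**Definition 3** The metric $G$ is of *Cayley–Klein type* if (2) holds on $\Omega$.

The name reflects the fact that $M^{-1}/\det M$ is a metric of constant curvature with straight geodesics. For example, $M=I-xx^T$ gives the Klein model of hyperbolic space.

An affine substitution $x=z+T\tilde x$ replaces $G$ by $T^TGT$ and preserves the form (2). Taking $z\in\Omega$ and $T=M(z)^{1/2}$, we obtain
$$0\in\Omega,\qquad M(x)=I+xq^T+qx^T+\kappa xx^T,\tag{6}$$
where the new $q$ is $T^{-1}(q+\kappa z)$. We call this *normalizing at $z$*.

**Lemma 4** *Assume (2) and (6). Put $s=1+\langle q,x\rangle$, $\omega=\kappa-\|q\|^2$ and $\Delta=\det M$.*

(i) *$\Delta=s^2+\omega\|x\|^2$, and the zero set of $\Delta$ does not contain two distinct hyperplanes.*

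(ii) *On $\Omega$, $\langle M^{-1}x,x\rangle=\|x\|^2/\Delta$ and $\nabla(\|x\|^2/\Delta)=(2s/\Delta)M^{-1}x$.*

(iii) *Let $h_0=(\sqrt\Delta-s)/\omega$ if $\omega\ne0$, and $h_0=\|x\|^2/(2s)$ if $\omega=0$. Then, on $\Omega$,*
$$\omega h_0^2+2sh_0=\|x\|^2,\qquad\nabla^2h_0=\Delta^{-1/2}M^{-1}.$$

*Proof* Write $M=I+[x\ q]\begin{pmatrix}\kappa&1\\1&0\end{pmatrix}[x\ q]^T$. The determinant and inversion formulas for a rank-two update give the value of $\Delta$ and
$$\Delta M^{-1}=\Delta I-\omega xx^T-s(xq^T+qx^T)+\|x\|^2qq^T.\tag{7}$$

If $\Delta$ vanished on two hyperplanes, it would be a product of two nonproportional affine functions, and its homogenization would have rank $2$. But the homogenization $(x_0+\langle q,x\rangle)^2+\omega\|x\|^2$ has rank $1$ or $n+1\ge3$. This proves (i).

By (7), $\Delta M^{-1}x=sx-\|x\|^2q$, which gives (ii).

For (iii), note that $\Delta>0$ on $\Omega$, and that $s=\sqrt\Delta$ there if $\omega=0$. The quadratic identity is immediate. Differentiating twice shows, in both cases, that $\Delta^{3/2}\nabla^2h_0$ equals the right side of (7). ∎

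We now introduce the curves that obstruct convergence. For a curve $\gamma$ in $\Omega$, put
$$\Lambda(t,t')=\langle G(\gamma(t))\dot\gamma(t),\gamma(t')-\gamma(t)\rangle.$$

**Definition 4** A *pursuit loop* is a $2\pi$-periodic $C^3$ curve $\gamma$ in $\Omega$, with $\dot\gamma\ne0$, such that
$$\max\{\Lambda(t,t'),\Lambda(t',t)\}>0\qquad\text{whenever }t-t'\notin2\pi\mathbb Z.$$

In words, of any two points on the loop, one is strictly ahead of the other. A pursuit loop is simple, and the notion is invariant under affine substitutions. The Euclidean metric has no pursuit loop, as the endpoints of a diameter show. Curves of constant width are the borderline case, and the next lemma perturbs them.

**Lemma 5** *Suppose that $G(0)=I$ and that some neighbourhood of $0\in\Omega$ contains no pursuit loop. Let $e(t)=e_1\cos t+e_2\sin t$, with $e_1,e_2$ orthonormal. Let $c:\mathbb R\to\mathbb R^n$ be smooth and $\pi$-periodic, with $\langle\dot c,e\rangle=0$ and $\|c\|,\|\dot c\|\le1/100$.*

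*Then for each small $\sigma>0$ there is a $2\pi$-periodic $C^3$ function $r$, with $r=1+O(\sigma)$ and $\dot r=O(\sigma)$, such that $\gamma=c+re$ satisfies*
$$\langle G(\sigma\gamma)\dot\gamma,e\rangle=0.\tag{8}$$

*Proof* For $r\in[1/2,3/2]$, define
$$B_\sigma(t,r)=-\frac{\langle G(\sigma(c+re))(\dot c+r\dot e),e\rangle}{\langle G(\sigma(c+re))e,e\rangle}.$$
Since $\langle\dot c+r\dot e,e\rangle=0$, we have $\bar B:=\sup|B_\sigma|=O(\sigma)$. For small $\sigma$ and $|\eta|\le\bar B$, the solution of
$$\dot r=B_\sigma(t,r)+\eta,\qquad r(0)=1,$$
exists on $[0,2\pi]$ and satisfies $|\dot r|\le2\bar B$. It has $r(2\pi)\ge1$ for $\eta=\bar B$, and $r(2\pi)\le1$ for $\eta=-\bar B$. Some $\eta$ therefore gives a periodic solution, for which
$$\langle G(\sigma\gamma)\dot\gamma,e\rangle=\eta\langle G(\sigma\gamma)e,e\rangle.$$
It remains to show that $\eta=0$. Consider
$$E_t(\tau)=\langle G(\sigma\gamma(t))\dot\gamma(t),\gamma(t+\tau)-\gamma(t)\rangle,$$
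which is $\sigma^{-2}\Lambda(t,t+\tau)$ for the curve $\sigma\gamma$. Since $\gamma(t+\pi)-\gamma(t)=-(r(t)+r(t+\pi))e(t)$, the number $E_t(\pi)$ has the sign of $-\eta$ for every $t$.

For small $\sigma$, both $\dot\gamma$ and $G(\sigma\gamma)\dot\gamma$ are within $1/50$ of $\dot e$. Hence $|E_t'(\tau)-\cos\tau|<1/20$. As $E_t(0)=0$, the function $E_t$ is increasing on $[0,\pi/3]$, positive on $[\pi/3,2\pi/3]$ and decreasing on $[2\pi/3,\pi]$.

If $\eta<0$, it follows that $E_t>0$ on $(0,\pi]$. Any two distinct parameters modulo $2\pi$ differ, in one of the two orders, by an element of $(0,\pi]$. So $\sigma\gamma$ is a pursuit loop. If $\eta>0$, the same argument applies to $t\mapsto\sigma\gamma(-t)$. Both cases are excluded for small $\sigma$. ∎

**Theorem 1** *If every point of $\Omega$ has a neighbourhood containing no pursuit loop, then $G$ is of Cayley–Klein type.*

*Proof* Put $Q=G^{-1}$, and write $\partial_u$ for the derivative in a constant direction $u$.

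*Step 1. There are $C^1$ maps $\alpha,\beta:\Omega\to\mathbb R^n$ such that*
$$\partial_uQ=\langle\alpha,u\rangle Q+u\beta^T+\beta u^T\qquad\forall u\in\mathbb R^n.\tag{9}$$

The form of (9) is preserved by affine substitutions, so we may work at $0$ with $G(0)=I$. Put $\Gamma(u)=\partial_uG(0)$, and take $e$ and $c$ as in Lemma 5. Expanding (8) gives
$$\dot r+\sigma\langle\Gamma(c+e)(\dot c+\dot e),e\rangle=O(\sigma^2).$$
Integrate over $[0,2\pi]$, divide by $\sigma$ and let $\sigma\to0$. The terms $\langle\Gamma(c)\dot c,e\rangle$ and $\langle\Gamma(e)\dot e,e\rangle$ change sign under $t\mapsto t+\pi$, so they integrate to zero. Integration by parts gives $\int\langle\Gamma(c)\dot e,e\rangle=-\frac12\int\langle\Gamma(\dot c)e,e\rangle$. We obtain
$$\int_0^{2\pi}\langle Y(e,e),\dot c\rangle\,dt=0,\tag{10}$$
where the symmetric bilinear map $Y$ is defined by
$$2\langle Y(u,v),w\rangle=\langle\Gamma(u)v,w\rangle+\langle\Gamma(v)u,w\rangle-\langle\Gamma(w)u,v\rangle.$$
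By linearity, (10) holds without the bound on $c$ and $\dot c$.

Let $\mathcal W$ be the space of smooth $\pi$-periodic maps $w$ with $\langle w,e\rangle=0$. By (10), the functional $w\mapsto\int\langle Y(e,e),w\rangle$ on $\mathcal W$ vanishes on the kernel of $w\mapsto\int w$. Hence there is $\xi\in\mathbb R^n$ with
$$\int_0^{2\pi}\langle Y(e,e)-\xi,w\rangle\,dt=0\qquad\forall w\in\mathcal W.$$
The component of $Y(e,e)-\xi$ orthogonal to $e$ belongs to $\mathcal W$, so it vanishes. Thus each two-dimensional subspace $\Pi$ has a vector $\xi_\Pi$ such that $Y(v,v)-\xi_\Pi\in\mathbb Rv$ for all unit $v\in\Pi$.

This vector does not depend on $\Pi$. Indeed, let $u,v,w$ be independent, and consider the three planes spanned by pairs of them. The three cyclic differences of the corresponding vectors $\xi_\Pi$ are multiples of $u$, $v$ and $w$, and they sum to zero. So they all vanish. Planes that share a line therefore have the same $\xi_\Pi$, and any two planes share lines with a common third plane.

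Consequently, the quadratic map $Z(v)=Y(v,v)-\|v\|^2\xi$ satisfies $v_iZ_j=v_jZ_i$ for all $i,j$. Polynomial divisibility gives $Z(v)=\langle\zeta,v\rangle v$ for some vector $\zeta$. By polarization,
$$\langle\Gamma(u)v,v\rangle=2\langle Y(u,v),v\rangle=\langle\zeta,u\rangle\|v\|^2+\langle u,v\rangle\langle2\xi+\zeta,v\rangle.$$
Since $\partial_uQ(0)=-\Gamma(u)$, this is (9) at $0$, with $\alpha=-\zeta$ and $\beta=-\xi-\zeta/2$.

The right side of (9) is an injective linear function of $(\alpha,\beta)$. Testing it on a nonzero $v\perp u$ determines $\langle\alpha,u\rangle$, and then $\beta$ is determined too. Since $Q$ is $C^2$, the maps $\alpha$ and $\beta$ are $C^1$.

*Step 2. The field $\alpha$ is curl-free.*

Suppose first that $n\ge3$. Given $u,u'$, choose $v\ne0$ orthogonal to both. By (9), the $C^2$ function $\ln\langle Qv,v\rangle$ has derivatives $\langle\alpha,u\rangle$ and $\langle\alpha,u'\rangle$ in these directions. Hence $\partial_{u'}\langle\alpha,u\rangle=\partial_u\langle\alpha,u'\rangle$.

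Now let $n=2$. By (9),
$$\partial_u\ln\det Q=\operatorname{tr}(G\,\partial_uQ)=2\langle\alpha+G\beta,u\rangle,$$
so $\alpha+G\beta$ is curl-free. It suffices to prove the same for $\alpha+2G\beta$. Again we work at $0$, with $G(0)=I$.

Lemma 5 with $c=0$ gives Jordan curves $x(t)=\sigma r(t)e(t)$, shrinking to $0$, on which $\langle G\dot x,x\rangle=0$. Let $J$ be the rotation by $\pi/2$. Then $G\dot x=\tau Jx$ for a scalar function $\tau$. Put $N=\langle QJx,Jx\rangle>0$, so that $\langle\dot x,Jx\rangle=\tau N$. Using (9) and $J^TQJ=(\det Q)G$, we get
$$\dot N=\langle\alpha,\dot x\rangle N+2\langle\dot x,Jx\rangle\langle\beta,Jx\rangle+2(\det Q)\langle Gx,\dot x\rangle=N\langle\alpha+2G\beta,\dot x\rangle.$$
The circulation of $\alpha+2G\beta$ around each curve is therefore $\oint d\ln N=0$. By Green's theorem and continuity, its curl vanishes at $0$.

*Step 3. Integration.*

Since $\Omega$ is convex, $\alpha=\nabla\ln\rho$ for a positive $C^2$ function $\rho$. Put $M=Q/\rho$ and $w=\beta/\rho$. Then $\partial_uM=uw^T+wu^T$.

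For $v\perp u$ we have $\partial_u\langle Mv,v\rangle=0$ and $\partial_v\langle Mv,v\rangle=2\|v\|^2\langle w,v\rangle$. Equality of the mixed derivatives gives $\langle\partial_uw,v\rangle=0$. So every nonzero vector is an eigenvector of the Jacobian of $w$, which must equal $\kappa(x)I$.

Locally, each $w_i$ then depends only on $x_i$, and $\kappa=\partial_1w_1=\partial_2w_2$ is constant. Hence $w=q+\kappa x$ on $\Omega$. The matrix $M-xq^T-qx^T-\kappa xx^T$ has zero derivative, which proves (2). ∎

## 3 The algorithm and its convergence analysis

We consider the method of [18] with an arbitrary regular distance. We omit the stopping test, since a sequence that reaches a solution may be continued as a constant sequence.

**Algorithm 1**

1. Choose $x^0\in\Omega$ and set $k=0$.
2. Choose $\lambda_k>0$ and any $x^{k+1}\in\Omega$ such that
$$f(x^{k+1},y)+\lambda_k\langle R(x^{k+1},x^k),y-x^{k+1}\rangle\ge0\qquad\forall y\in C.\tag{11}$$
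3. Increase $k$ by one and return to step 2.

The positive results use the following requirement.

- **R1** $\lambda_k\le\bar\lambda$ for some $\bar\lambda$ and all $k$.

**Definition 5** The distance $D$ is *reliable on* $U\subset\Omega$ if, for every $f$ satisfying A1–A3, every bounded infinite sequence in $U$ generated by Algorithm 1 under R1 has all its cluster points in $S(f,C)$. It is *reliable* if it is reliable on $\Omega$. It is *locally reliable* if it is reliable on some neighbourhood of each point of $\Omega$.

*Remark 1* One cannot ask for convergence of the whole sequence, even for $D=\frac12\|x-y\|^2$. On $\mathbb R^2$, take the quasimonotone map $F(x)=(\|x\|-1)_+Jx$, with $\lambda_k=1$ and $\|x^0\|=2$. The numbers $t_k=\|x^k\|-1>0$ satisfy
$$1+t_k=(1+t_{k+1})\sqrt{1+t_{k+1}^2}.$$
Hence $t_k\downarrow0$ and $1/t_{k+1}-1/t_k\le1$. The step to $x^k$ turns by the angle $\arctan t_k$, always in the same sense, so the whole unit circle consists of cluster points.

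We first show what happens when (2) fails. For $f(x,y)=\langle F(x),y-x\rangle$, condition (11) reads
$$F(z^k)+\lambda_kR(x^{k+1},x^k)=0\tag{12}$$
with $z^k=x^{k+1}$. The *gradient variant* uses (12) with $z^k=x^k$. The *extragradient variant* takes for $z^k$ the result of the gradient step from $x^k$.

**Theorem 2** *Suppose that $G$ is not of Cayley–Klein type. Then there is $\hat x\in\Omega$ with the following property. For every open neighbourhood $U\subset\Omega$ of $\hat x$ and every $\theta>0$, there are a $\theta$-Lipschitz $C^2$ map $F$ with compact support in $U$, and a compact set $K\subset U$ with nonempty interior, such that:*

(i) *$f(x,y)=\langle F(x),y-x\rangle$ satisfies A1–A3, and $S(f,C)$ is nonempty and disjoint from $K$;*

(ii) *whenever $x^k\in K$ and $\lambda_k\ge\theta$, the step of Algorithm 1 exists, and every admissible $x^{k+1}$ lies in $K$. The same holds for the gradient and extragradient variants.*

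*Proof* By Theorem 1, some $\hat x$ has pursuit loops in all its neighbourhoods. Let $\gamma$ be one in $U$.

*Construction.* The curve $\gamma$ is an embedded circle, and $\langle G(\gamma)\dot\gamma,\dot\gamma\rangle>0$. By the implicit function theorem, on a neighbourhood $T\subset U$ of the curve there is a $C^2$ map $t:T\to\mathbb R/2\pi\mathbb Z$ with $t(\gamma(\tau))=\tau$ and
$$\langle G_x\dot\gamma(t(x)),u(x)\rangle=0,\qquad\text{where }u(x)=x-\gamma(t(x)),\quad G_x=G(\gamma(t(x))).\tag{13}$$
For a constant $N>0$, put
$$F_0(x)=G_x\big(Nu(x)-\dot\gamma(t(x))\big),\qquad V(x)=\tfrac12\langle G_xu(x),u(x)\rangle,\qquad X=-G^{-1}F_0.$$
Near the curve, (13) gives $\nabla V=G_xu+O(\|u\|^2)$. Also $X=(I+O(\|u\|))(\dot\gamma-Nu)$. Using (13) again,
$$\langle\nabla V,X\rangle=-2NV+O\big(\|u\|^2(1+N\|u\|)\big),$$
with constants independent of $N$. Fix $N$ large, and then shrink $T$ so that $N\|u\|\le1$. We obtain
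$$\langle\nabla V,X\rangle\le-V\qquad\text{on }T.\tag{14}$$

*Quasimonotonicity.* We claim that $F_0$ is quasimonotone on $T$ after a further shrinking. Otherwise there are $x_j\to\gamma(\tau)$ and $y_j\to\gamma(\tau')$ with
$$\langle F_0(x_j),y_j-x_j\rangle>0,\qquad\langle F_0(y_j),x_j-y_j\rangle>0.\tag{15}$$
In the limit, $\Lambda(\tau,\tau')\le0$ and $\Lambda(\tau',\tau)\le0$. By Definition 4, the two limits are the same point $z$.

Along a subsequence, $(y_j-x_j)/\|y_j-x_j\|\to v$. The inequalities (15) give $\langle F_0(z),v\rangle=0$, and their sum gives $\langle F_0'(z)v,v\rangle\le0$. Differentiating (13) at $z$ and using $\langle F_0(z),v\rangle=0$, we find $\partial_vt(z)=0$. Hence $F_0'(z)v=NG(z)v$, which contradicts the positive definiteness of $G$.

Choose $d>0$ such that $\{x\in T:V\le2d\}$ is compact. Take a smooth function $\chi\ge0$ equal to $1$ on $[0,d]$ and to $0$ on $[2d,\infty)$. Put $F=\chi(V)F_0$ on $T$, $F=0$ elsewhere, and
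$$K=\{x\in T:V(x)\le d\}.$$
Multiplication by a nonnegative function and extension by zero preserve quasimonotonicity. A point of $\Omega$ is a solution exactly when $F$ vanishes there. By (13), $F\ne0$ on $K$, while $F=0$ outside its compact support. This proves (i).

*Invariance.* Let $x^k\in K$. By Lemma 3, for large $\lambda_k$ the steps of all three methods exist, and every admissible choice satisfies $\|z^k-x^k\|=O(1/\lambda_k)$. As $F$ is Lipschitz,
$$x^{k+1}=x^k+\lambda_k^{-1}X(x^k)+O(\lambda_k^{-2}),$$
uniformly for $x^k\in K$. If $V(x^k)\le d/2$, a sufficiently short step remains in $K$. If $V(x^k)\ge d/2$, then (14) gives
$$V(x^{k+1})\le V(x^k)-\frac d{2\lambda_k}+O(\lambda_k^{-2}).$$
So $x^{k+1}\in K$ whenever $\lambda_k\ge\lambda_*$, for some $\lambda_*$. We may take $\lambda_*$ larger than the Lipschitz constant of $F$. Replacing $F$ by $(\theta/\lambda_*)F$ completes the proof. ∎

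*Remark 2* The bifunction in Theorem 2 satisfies $f(x,y)+f(y,x)\le\theta\|x-y\|^2$, so it is undermonotone in the sense of [9], with a constant as small as we wish. The failure occurs far from the boundary, and it persists when $\lambda_k\to\infty$.

The positive results rest on the next lemma, in which symmetry takes the place of a Minty solution.

**Lemma 6** *Let $f$ satisfy A1–A3, and let $\{x^k\}\subset U\subset\Omega$ be generated by Algorithm 1 under R1.*

(i) *Suppose that $W:U\times U\to[0,\infty)$ is symmetric, that $c\ge0$, and that for all $x,y,z\in U$,*
$$\langle R(x,y),z-x\rangle\ge0\ \Longrightarrow\ W(y,z)\ge W(x,z)+c\|x-y\|^2.\tag{16}$$
*Then, for $0\le i\le N$,*
$$W(x^i,x^N)+c\sum_{k=1}^i\|x^k-x^{k-1}\|^2\le\max_{j\le N}W(x^0,x^j).\tag{17}$$

(ii) *If $\|x^k-x^{k-1}\|\to0$, every cluster point that lies in $\Omega$ is a solution.*

*In particular, $D$ is reliable on a compact set $U\subset\Omega$ if (16) holds there with $c>0$ and a bounded symmetric $W\ge0$.*

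*Proof* By (11) and (16), for $k\ge1$,
$$f(x^k,x^j)\le0\ \Longrightarrow\ W(x^{k-1},x^j)\ge W(x^k,x^j)+c\|x^k-x^{k-1}\|^2.\tag{18}$$
By A3, either $f(x^k,x^j)\le0$ or $f(x^j,x^k)\le0$. Since $W$ is symmetric, in any pair of positive indices we can lower one index by one and gain the amount shown in (18).

Start from $(i,N)$ and continue until an index reaches $0$. That index has been lowered from each of the values $i,\dots,1$. Summing the gains gives (17).

For (ii), let $x^{k_j}\to\bar x\in\Omega$. Then $R(x^{k_j},x^{k_j-1})\to0$. By A1, R1 and (11), $f(\bar x,y)\ge\limsup_jf(x^{k_j},y)\ge0$ for all $y\in C$. ∎

We can now prove the main result.

**Theorem 3** *A regular distance is locally reliable if and only if its metric is of Cayley–Klein type.*

*Proof* Necessity follows from Theorem 2 with constant parameters. For sufficiency, assume (2) and define
$$W(x,z)=\frac{\langle M(z)^{-1}(x-z),x-z\rangle}{\det M(x)}.$$
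Normalizing at $z$ multiplies this function by a positive constant. Lemma 4(ii) therefore shows that $W(x,z)=W(z,x)$ and that $\nabla_1W(x,z)=w(x,z)G(x)(x-z)$, where
$$w(x,z)=\frac{2\rho(x)\big(1+\langle q+\kappa z,M(z)^{-1}(x-z)\rangle\big)}{\det M(x)}.$$

Fix $\hat x\in\Omega$. At $(\hat x,\hat x)$, the continuous function $w$ is positive and $\nabla_{11}^2W$ is positive definite. So there are a closed ball $U\subset\Omega$ around $\hat x$ and constants $c,\bar w,L>0$ such that, on $U\times U$,
$$0<w\le\bar w,\qquad\nabla_{11}^2W\succeq4cI,\qquad\|R(x,y)-G(x)(x-y)\|\le L\|x-y\|^2.$$
Shrink the ball until $\bar wL\operatorname{diam}U\le c$. For $x,y,z\in U$,
$$\begin{aligned}W(y,z)-W(x,z)&\ge w(x,z)\langle G(x)(x-y),z-x\rangle+2c\|x-y\|^2\\&\ge w(x,z)\langle R(x,y),z-x\rangle+c\|x-y\|^2.\end{aligned}$$
This gives (16), and Lemma 6 applies. ∎

For the distances commonly used, the restriction to small balls can be removed. Following Auslender and Teboulle [1], we say that $H:\Omega\times\Omega\to[0,\infty)$ is *induced* by $D$ if $H$ vanishes on the diagonal and, for some $\gamma_0>0$,
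$$\langle R(x,y),z-x\rangle\le H(z,y)-H(z,x)-\gamma_0H(x,y)\qquad\forall x,y,z\in\Omega.\tag{19}$$
By (4), a Bregman distance induces itself. A *quadric* is the zero set of a nonzero polynomial of degree at most two.

**Theorem 4** *Suppose that the regular distance $D$ induces $H$. Then $H=D_h$ for a kernel $h$ with $\nabla^2h=G$, and the following are equivalent:*

(a) *$D$ is locally reliable;*

(b) *the graph of $h$ lies on a quadric of $\mathbb R^{n+1}$;*

(c) *$D$ is reliable on every compact subset of $\Omega$.*

*Proof* Using (19) for both orders of $x$ and $y$, we have
$$\langle R(x,y),z-x\rangle\le H(z,y)-H(z,x)\le-\langle R(y,x),z-y\rangle.$$
By (3), $H(z,\cdot)$ is differentiable with gradient $G(x)(x-z)$. Taking differences in $z$ shows that every column of $G$ is a gradient. As $G$ is symmetric and $\Omega$ is convex, $G=\nabla^2h$ with $h\in C^4$. The functions $H(z,\cdot)$ and $D_h(z,\cdot)$ have the same gradient and vanish at $z$, so they coincide.

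(a)⇒(b). By Theorem 3, (2) holds. Normalize at a point of $\Omega$. Lemma 4(iii) gives $\nabla^2h=\chi\nabla^2h_0$ for a positive $C^2$ function $\chi$. The symmetry of third derivatives yields
$$(\partial_u\chi)\nabla^2h_0\,v=(\partial_v\chi)\nabla^2h_0\,u.$$
Taking $u$ and $v$ independent shows that $\chi$ is constant. Thus
$$h=\chi h_0+\text{an affine function},\tag{20}$$
and (b) follows from Lemma 4(iii).

(b)⇒(c). Let $\Phi(x,t)$ define the quadric, and put $m(x)=\partial_t\Phi(x,h(x))$. At $\mathbf x=(x,h(x))$ we have $\nabla\Phi(\mathbf x)=m(x)(-\nabla h(x),1)$. For $\mathbf z=(z,h(z))$, Taylor's formula gives
$$m(x)D_h(z,x)=\langle\nabla\Phi(\mathbf x),\mathbf z-\mathbf x\rangle=-\tfrac12\langle\nabla^2\Phi\,(\mathbf z-\mathbf x),\mathbf z-\mathbf x\rangle.$$
The right side is symmetric, so $m(x)D_h(z,x)=m(z)D_h(x,z)$. Hence $m$ either has a constant strict sign or vanishes identically.

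If $m\equiv0$, the affine map $\nabla\Phi$ vanishes on the graph, which affinely spans $\mathbb R^{n+1}$. This forces $\Phi=0$, which is excluded. We may therefore assume $m>0$.

The function $W(x,z)=D_h(z,x)/m(z)$ is symmetric and continuous. On a compact convex subset of $\Omega$, $m$ is bounded and $h$ is strongly convex. So (19) gives (16) with some $c>0$, and Lemma 6 proves (c).

The implication (c)⇒(a) is immediate. ∎

Next we allow cluster points on the boundary.

**Theorem 5** *Let $h$ be a kernel of Legendre type.*

(i) *If $D_h$ is locally reliable, then, up to an affine substitution, a positive factor and an affine summand, $(h,C)$ is one of the following:*

- $\|x\|^2$ *or* $\sqrt{1+\|x\|^2}$ *on* $\mathbb R^n$;
- $\|x\|^2/(1+x_1)$ *on the half-space* $x_1\ge-1$;
- $-\sqrt{(1+\varepsilon x_1)^2-\|x\|^2}$ *on* $\{\|x\|\le1+\varepsilon x_1\}$, *with* $\varepsilon\ge0$.

(ii) *If $C$ is not a half-space, then $D_h$ is reliable if and only if the graph of $h$ lies on a quadric.*

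(iii) *If $C$ is compact, then $D_h$ is reliable if and only if, up to the same changes, $C$ is the unit ball and $h=-\sqrt{1-\|x\|^2}$. In that case the iterates exist for all $\lambda_k>0$ under A1 and A2.*

*Proof* (i) We may assume (6) and (20). The function $h_0$ extends smoothly across any boundary point at which $\Delta>0$. Since $h$ is of Legendre type, $\Delta=0$ on $\partial C$. So $\Omega$ is the connected component of $\{\Delta>0\}$ that contains $0$.

If $\omega>0$, then $\Delta$ is a strictly convex quadratic with positive minimum, which gives $\sqrt{1+\|x\|^2}$. If $\omega=0$, we obtain $\|x\|^2$ for $q=0$ and the half-space kernel for $q\ne0$. If $\omega<0$, a rotation and a dilation give the last family.

(ii) Necessity follows from Theorem 4, and so does sufficiency when $C=\mathbb R^n$. By Theorem 4 and (i), it remains to treat the last family. Put
$$s(x)=1+\varepsilon x_1,\qquad B(x,z)=s(x)s(z)-\langle x,z\rangle,\qquad m(x)=\sqrt{B(x,x)}.$$
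Then
$$D_h(z,x)=\frac{B(x,z)}{m(x)}-m(z),\qquad W(x,z):=\frac{D_h(z,x)}{m(z)}=\frac{B(x,z)}{m(x)m(z)}-1.$$
By (4), $W$ satisfies (16) on $\Omega$ with $c=0$. The formula for $D_h(z,x)$, its nonnegativity and (4) extend by continuity to $z\in C$.

On $C$ we have $s\ge1/(1+\varepsilon)$ and $B(x,z)\ge s(z)(s(x)-\|x\|)$. Hence, for fixed $x\in\Omega$ and bounded $z$, $W(x,z)\to\infty$ exactly when $m(z)\to0$.

Let $\{x^k\}$ be a bounded sequence as in Definition 5. By Theorem 4(c), we may assume that it has a cluster point on $\partial C$.

*There is only one boundary cluster point.* Choose indices $N\to\infty$ such that
$$W(x^0,x^N)=\max_{j\le N}W(x^0,x^j)\to\infty,\qquad x^N\to\xi\in\partial C.$$
By (17), $D_h(x^N,x^i)\le D_h(x^N,x^0)$ for $i\le N$. In the limit,
$$B(x^i,\xi)\le m(x^i)D_h(\xi,x^0)\qquad\forall i.$$
Any cluster point $\bar x\in\partial C$ therefore satisfies $\|\bar x\|\|\xi\|\le\langle\bar x,\xi\rangle$. So $\bar x$ and $\xi$ lie on the same ray from $0\in\Omega$, and $\bar x=\xi$.

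*The steps tend to zero.* Fix $i\ge1$. There are indices $j\to\infty$ with $W(x^i,x^{j-1})<W(x^i,x^j)\to\infty$, and along them $x^j\to\xi$. By (18), $f(x^j,x^i)>0$, so $f(x^i,x^j)\le0$ by A3. Then (11) gives $\langle R(x^i,x^{i-1}),x^j-x^i\rangle\ge0$. Passing to the limit and using (4),
$$D_h(\xi,x^i)+D_h(x^i,x^{i-1})\le D_h(\xi,x^{i-1}).$$
Thus $\sum_iD_h(x^i,x^{i-1})<\infty$. By Lemma 4(iii), $h$ is strongly convex on bounded convex subsets of $\Omega$, so $\|x^i-x^{i-1}\|\to0$.

*Every cluster point is a solution.* Interior cluster points are solutions by Lemma 6(ii). The cluster set of a bounded sequence with vanishing steps is connected, and $S(f,C)$ is closed by A1. Hence $\xi$ is a solution if there is any other cluster point.

Otherwise $x^k\to\xi$. Suppose that $f(\xi,y)<0$ for some $y\in C$. By A1, $f(x^k,y)\le-\delta$ for some $\delta>0$ and all large $k$. By (4) and (11),
$$D_h(y,x^k)\le D_h(y,x^{k-1})-\delta/\bar\lambda$$
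for these $k$, which contradicts $D_h\ge0$.

(iii) The only compact sets in (i) are the ellipsoids with $\varepsilon<1$, and an affine substitution reduces them and their kernels to the case $\varepsilon=0$. Now apply (ii). For this kernel, $\nabla h(x)=x/\sqrt{1-\|x\|^2}$, so Lemma 2 gives the existence of the iterates. ∎

We end by returning to the polyhedral setting of [18].

**Theorem 6** *Let $C=\{x:Ax\le b\}$ have nonempty interior, with $\operatorname{rank}A=n\ge2$.*

(i) *None of the following distances is locally reliable, and the conclusion of Theorem 2 holds for each of them:*

- *the Bregman distance of any kernel of Legendre type;*
- *any regular distance whose metric has unbounded condition number near every relative interior point of two distinct facets;*
- *any $D_{\varphi,p}$ with $p<2$, with or without an added positive semidefinite quadratic form in $x-y$.*

(ii) *The regularized $\varphi$-divergence of order two is reliable. If $C$ is bounded, its iterates exist for all $\lambda_k>0$ under A1 and A2.*

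*Proof* (i) The set $C$ contains no line, so it has at least two facets. Suppose that (2) holds, and normalize. In each case we show that $\Delta$ vanishes on the relative interiors of two facets, and hence on two hyperplanes. This contradicts Lemma 4(i), and Theorem 2 then applies.

In the first case, $D_h$ is locally reliable by Theorem 3, and the proof of Theorem 5(i) gives $\Delta=0$ on $\partial C$.

In the second case, $M$ is positive semidefinite on $C$. If $\Delta(\bar x)\ne0$ at a point $\bar x\in C$, then the condition number of $M$, which equals that of $G$, is bounded near $\bar x$. So $\Delta$ vanishes on both relative interiors.

The third case reduces to the second. Let $x$ tend to a relative interior point of a facet. The rows active at that point are normal to the facet. By (5), $\langle G(x)v,v\rangle$ stays bounded for $v$ parallel to the facet, and tends to infinity for a nonzero normal $v$.

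(ii) By Lemma 1, the function $W(x,z)=\|x-z\|_A^2$ satisfies (16) on $\Omega$, with
$$c=\frac{\nu-\mu}{\nu+\mu}\,\lambda_{\min}(A^TA)>0.$$
For a bounded sequence, (17) gives $\|x^k-x^{k-1}\|\to0$. By (11), R1 and Lemma 1, for every $y\in C$,
$$f(x^k,y)\ge-\bar\lambda\,\tfrac{\nu+\mu}2\,\Big|\,\|x^k-y\|_A^2-\|x^{k-1}-y\|_A^2\Big|,$$
and the right side tends to zero. By A1, every cluster point is a solution.

Finally,
$$\langle R(x,y),x-y\rangle=\sum_il_i(y)\,\varphi'\Big(\frac{l_i(x)}{l_i(y)}\Big)\big(l_i(x)-l_i(y)\big).$$
Each term is nonnegative, and the $i$-th tends to infinity as $l_i(x)\to0$. So Lemma 2 applies when $C$ is bounded. ∎

## 4 Conclusions

In dimension at least two, the regular distances that are locally reliable for quasimonotone equilibrium problems are exactly those whose metric is of Cayley–Klein type. On a pointed polyhedron, this rules out barriers whose metric degenerates along the facets. The regularized $\varphi$-divergence of order two avoids the obstruction because its barrier acts only off the diagonal and its metric is constant. This gives a structural reason for the choice made in [18].

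The results have three limits. For a general regular distance, sufficiency is proved only locally. For the half-space kernel of Theorem 5, we have not treated sequences that approach the boundary. Finally, the counterexamples vanish outside a thin tube, and they say nothing about problems that are assumed pseudomonotone.
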